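\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}

\title{An Exact Criterion for Global Optimality in Block Proximal Operators for Multispectral Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for multispectral phase retrieval repeatedly evaluate a non-convex proximal operator. For one measurement and the squared loss, Roig-Solvas, Makowski and Brooks proved that every local minimizer of this subproblem is global. We determine exactly when the same holds for a block of any number of measurements and all convex losses. The answer is given by one integer $\kappa$, which compares the multiplicity of the largest eigenvalue of the measurement pencil with the rank of the Hessian of that eigenvalue. If $\kappa\ge1$, every local minimizer is global for every closed convex loss, without smoothness or constraint qualifications. If $\kappa\le0$, weighted least squares already has a strict non-global local minimizer for suitable data, for almost every choice of weights. The same integer gives the least Morse index of a non-global critical point and the order of connectivity of the sublevel sets. For $T$ generic measurements of a signal with $p$ incoherent modes in $\C^M$, we obtain $\kappa=2p-\min(T,2M-1)$. The criterion extends to measurements with a reference beam.
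\end{abstract}

\noindent\textbf{Key words.} Proximal Operators, Phase Retrieval, Spurious Local Minima, Quadratic Maps

\section{Introduction}

Splitting schemes such as ADMM minimize a sum of terms by evaluating the proximal (\emph{prox}) operator of each term separately \cite{Boyd}. In multispectral phase retrieval the terms measure the misfit between data $b_t$ and intensities $\|A_ty\|^2$, where $y\in\C^M$ and $A_t\in\C^{K_t\times M}$. Assigning one measurement to each term leads to the subproblem
\begin{equation}\label{single}
\min_{y\in\C^M}\ \left(\|Ay\|^2-b\right)^2+\|y-w\|^2 .
\end{equation}
Closed forms exist in special cases \cite{Soulez}. The main theorem of Roig-Solvas, Makowski and Brooks \cite{RMB} states that every local minimizer of \eqref{single} is global, so that it can be solved by local methods.

Such a splitting needs one copy of the signal per measurement and cannot represent correlated noise. It is therefore natural to ask which measurements can share a prox operator without losing the guarantee. We study the block problem
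\begin{equation}\label{block}
\min_{Y\in\C^{M\times p}}\ \phi\left(\|A_1Y\|_F^2,\dots,\|A_TY\|_F^2\right)+\|Y-W\|_F^2 ,
\end{equation}
where $\phi$ is convex and absorbs the step size. The columns of $Y$ are mutually incoherent modes, as in \cite{TM}, and $p=1$ is the setting of \cite{RMB}. Admissible losses include generalized least squares, the amplitude, Poisson and $\ell_1$ losses, and hard constraints on the intensities.

For one quadratic measurement the picture is well developed. A local non-global minimizer requires a simple extreme eigenvalue in the trust-region subproblem \cite{Martinez}, in the double-well and power-regularized problems \cite{XSFX,HSY}, and in their extension to smooth convex terms by Song, Xia and Liu \cite{SXL}. Wang, Song and Xia \cite[Theorem 4.2]{WSX} proved that the complex generalized trust-region subproblem has no such minimizer, under Slater and joint definiteness conditions. These are the results closest to ours.

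For several quadratics, eigenvalue multiplicity is known to imply convexity of joint numerical ranges \cite{GJK} and exactness of semidefinite relaxations \cite{BE,Beck,WKK}. An exact relaxation does not exclude spurious local minimizers, as the real trust-region subproblem shows. Dimension counts that do exclude them are familiar from the Burer--Monteiro method \cite{BM,BVB}, and Levin, Kileel and Boumal \cite{LKB} study when a parametrization preserves local minimizers and stationary points for all costs. We know of no earlier characterization of the blocks for which \eqref{block} has only global local minimizers.

This paper gives one. For a linear combination of the measurement forms, take the real multiplicity of its largest eigenvalue and subtract the dimension spanned by the gradients of the measurements at a top eigenvector. Let $\kappa$ be the least value of this difference, defined precisely in \eqref{kappa}. Theorem \ref{main} shows that \emph{every local minimizer of \eqref{block} is global, for all convex losses and all $W$, if and only if $\kappa\ge1$}. When the condition fails, spurious minimizers appear for weighted least squares with almost any weights. For one complex measurement the multiplicity is at least two and the dimension is one, which recovers the theorem of \cite{RMB}. For smooth losses, the usual dimension count gives sufficiency when the multiplicity exceeds $T$. Our contribution is to find the quantity that must replace $T$ and to prove that the resulting condition is necessary for each individual block.

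Section \ref{sec:proof} recasts \eqref{block} over the reals and proves the criterion, with its consequences for approximate minimizers and sublevel sets. Section \ref{sec:eval} evaluates $\kappa$ for generic and structured blocks. Section \ref{sec:ref} treats measurements with a reference beam, and Section \ref{sec:concl} concludes.

\section{Global Optimization of the Block Prox Operator}\label{sec:proof}

Let $Q_1,\dots,Q_T$ be real symmetric $N\times N$ matrices, not all zero and possibly indefinite, and put $q(x)=(x^\top Q_tx)_{t=1}^T$. A \emph{loss} is a proper, lower semicontinuous, convex function $\phi:\R^T\to\R\cup\{+\infty\}$. We consider
\begin{equation}\label{P1}\tag{P1}
\min_{x\in\R^N}\ F(x)=\phi(q(x))+\|x-w\|^2
\end{equation}
and its weighted least squares instance
\begin{equation}\label{P2}\tag{P2}
\min_{x\in\R^N}\ \|q(x)-b\|_c^2+\|x-w\|^2,\qquad \|s\|_c^2=\sum_t c_ts_t^2,
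\end{equation}
with weights $c\in(0,\infty)^T$ and data $b\in\R^T$. Local minimizers are required to have finite value, and are called \emph{spurious} if they are not global. A critical point of a $C^2$ function is \emph{nondegenerate} if its Hessian is nonsingular. Its \emph{index} is the number of negative eigenvalues of the Hessian.

\subsection{Recasting}

Identify $\C^{M\times p}$ with $\R^N$, $N=2Mp$, through the inner product $\operatorname{Re}\operatorname{tr}(X^HY)$. With $H_t=A_t^HA_t$, the map $Q_t:Y\mapsto H_tY$ is symmetric, and \eqref{block} becomes \eqref{P1}.

In the general setting, write
\[
Q(\lambda)=\sum_t\lambda_tQ_t,\qquad B(x,v)=(x^\top Q_tv)_{t=1}^T .
\]
Thus $2B(x,\cdot)$ is the derivative of $q$ at $x$. Let $\theta(\lambda)$ be the largest eigenvalue of $Q(\lambda)$ and $E(\lambda)$ its eigenspace. On the nonempty open cone $\Omega=\{\lambda\in\R^T:\theta(\lambda)>0\}$ define
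\[
m(\lambda)=\dim E(\lambda),\qquad
k(\lambda)=\min_{0\ne e\in E(\lambda)}\rank\,[\,Q_1e\ \cdots\ Q_Te\,].
\]
Note that $1\le k(\lambda)\le T$. The \emph{margin} of the block is
\begin{equation}\label{kappa}
\kappa=\min_{\lambda\in\Omega}\ \bigl(m(\lambda)-k(\lambda)\bigr).
\end{equation}
We call $\lambda\in\Omega$ \emph{regular} if $m$ is constant near $\lambda$.

\subsection{Proof of the Criterion}

Lemma \ref{L:regular} shows that at a regular point all top eigenvectors are annihilated by the same combinations $Q(\mu)$. Lemma \ref{L:rank} turns this into an exact count of the directions in $E(\lambda)$ along which the measurements move on one fixed line. Both halves of the theorem rest on that count. Lemmas \ref{L:smooth} and \ref{L:nonsmooth} use its lower bound to exclude spurious minimizers, first for smooth losses and then for all losses. Lemma \ref{L:construct} uses the case of equality to embed a tilted double well in \eqref{P2}, and Lemma \ref{L:positive} gives a variant with positive data. Theorem \ref{main} collects these facts.

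\begin{lemma}\label{L:regular}
The regular points are open and dense in $\Omega$, and the minimum in \eqref{kappa} is attained at one of them. Let $\lambda$ be regular, $E=E(\lambda)$, and let $P$ be the orthogonal projector onto $E$. Then $\theta$ is analytic near $\lambda$. With $\alpha=\nabla\theta(\lambda)$ and $\mathcal K=\{\mu\in\R^T:Q(\mu)P=0\}$:
\begin{enumerate}
\item[(a)] $PQ_tP=\alpha_tP$ for all $t$, and $\alpha^\top\lambda=\theta(\lambda)>0$;
\item[(b)] for each nonzero $e\in E$, $Q(\mu)e=0$ if and only if $\mu\in\mathcal K$;
\item[(c)] $\mathcal K\subseteq\alpha^\perp$ and $k(\lambda)=T-\dim\mathcal K=1+\rank\nabla^2\theta(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $m$ is integer valued and upper semicontinuous. A point minimizing it over an open subset of $\Omega$ is therefore regular. This gives density, and openness is clear. Near a regular point the top $m$ eigenvalues coincide and stay separated from the others. Their spectral projector $P(\cdot)$ is then analytic \cite[Chapter II]{Kato}, and so is $\theta=\operatorname{tr}(QP)/m$.

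Fix $\mu\in\R^T$ and a unit vector $e\in E$. Put $e(s)=P(\lambda+s\mu)e$ and $D=\theta(\lambda)I-Q(\lambda)$. Differentiating $Q(\lambda+s\mu)e(s)=\theta(\lambda+s\mu)e(s)$ once and twice at $s=0$ gives
\[
\bigl(Q(\mu)-(\alpha^\top\mu)I\bigr)e=De',\qquad
2\bigl(Q(\mu)-(\alpha^\top\mu)I\bigr)e'-\bigl(\mu^\top\nabla^2\theta(\lambda)\mu\bigr)e=De''.
\]
Applying $P$ to the first identity yields $PQ(\mu)e=(\alpha^\top\mu)e$, which proves (a). Multiplying the second by $e^\top$ and using the first, we get
\[
\mu^\top\nabla^2\theta(\lambda)\mu=2\,e'^\top De'=2\,(Q(\mu)e)^\top D^+(Q(\mu)e).
\]
The pseudoinverse $D^+$ is positive semidefinite with kernel $E$. Hence $\nabla^2\theta(\lambda)\succeq0$, and $Q(\mu)e=0$ if and only if $\mu\in\alpha^\perp\cap\ker\nabla^2\theta(\lambda)$. This subspace does not depend on $e$, so it equals $\mathcal K$. That proves (b) and $k(\lambda)=T-\dim\mathcal K$. By homogeneity $\lambda\in\ker\nabla^2\theta(\lambda)$, while $\lambda\notin\alpha^\perp$. So $\mathcal K$ has codimension one in that kernel, and (c) follows.

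Finally, take any $\lambda\in\Omega$, regular points $\lambda_j\to\lambda$ and unit vectors $e_j\in E(\lambda_j)$. Along a subsequence, $e_j\to e\in E(\lambda)$. For large $j$ we have $m(\lambda_j)\le m(\lambda)$ and, by (b) and lower semicontinuity of the rank,
\[
k(\lambda_j)=\rank[Q_1e_j\cdots Q_Te_j]\ge\rank[Q_1e\cdots Q_Te]\ge k(\lambda).
\]
So the minimum in \eqref{kappa} is attained at a regular point.
\end{proof}

The next proof uses the bordering argument of Flanders \cite{Flanders} for spaces of matrices of bounded rank.

\begin{lemma}\label{L:rank}
Let $\lambda$ be regular, keep the notation above, and write $m=m(\lambda)$, $k=k(\lambda)$. For $x\in\R^N$ let $V_x=\{v\in E:B(x,v)\in\R\alpha\}$. Then
\[
\min_{x\in\R^N}\dim V_x=\max(m-k+1,\,0).
\]
The minimum is attained at some $x_0\in E^\perp$, and $B(x_0,v)=0$ for all $v\in V_{x_0}$.
\end{lemma}

\begin{proof}
Let $L$ be a complement of $\mathcal K$ in $\alpha^\perp$, so that $\dim L=k-1$. Then $V_x$ is the right kernel of the bilinear form
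\[
\beta_x:L\times E\to\R,\qquad \beta_x(\mu,v)=\mu^\top B(x,v)=x^\top Q(\mu)v .
\]
We must show that the largest rank $\rho$ of these forms is $\min(k-1,m)$.

Suppose that $\rho$ is smaller and is attained at $x$. Then $\beta_x$ has a nonzero vector $\mu$ in its left kernel and a nonzero vector $v$ in its right kernel. By Lemma \ref{L:regular}(b), $z=Q(\mu)v\ne0$. Take a nonsingular $\rho\times\rho$ submatrix $\Delta$ of $\beta_x$ and border it by $\mu$ and $v$. The corresponding minor of $\beta_{x+sz}$ is
\[
\det\begin{bmatrix}\Delta+O(s)&O(s)\\O(s)&s\|z\|^2\end{bmatrix}=s\|z\|^2\det\Delta+O(s^2),
\]
with $\det\Delta=1$ if $\rho=0$. It is nonzero for small $s\ne0$, which contradicts the maximality of $\rho$.

By Lemma \ref{L:regular}(a), $Q(\mu)v\in E^\perp$ for $\mu\in L$ and $v\in E$. So $\beta_x$ depends only on $(I-P)x$, and we may take $x_0\in E^\perp$. For $v\in E$ we then have $\lambda^\top B(x_0,v)=\theta(\lambda)x_0^\top v=0$. Since $\lambda^\top\alpha>0$, the vector $B(x_0,v)$ lies in $\R\alpha$ only if it is zero.
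\end{proof}

We now show that a positive margin makes the Hessian at a single point control the whole objective.

\begin{lemma}\label{L:smooth}
Let $\kappa\ge1$ and let $\phi:\R^T\to\R$ be convex and $C^2$.
\begin{enumerate}
\item[(a)] If $\nabla^2F(x)\succeq-\varepsilon I$ with $\varepsilon\ge0$, then for all $z\in\R^N$,
\[
F(z)\ge F(x)+\nabla F(x)^\top(z-x)-\tfrac\varepsilon2\|z-x\|^2 .
\]
In particular, every local minimizer is global.
\item[(b)] Every critical point that is not a global minimizer has index at least $\kappa$.
\item[(c)] A nondegenerate global minimizer is the only global minimizer.
\end{enumerate}
\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{kernel}
\dim\{v\in E(\lambda):B(x,v)=0\}\ge\kappa\qquad\text{for all }\lambda\in\Omega,\ x\in\R^N.
\end{equation}
If $\lambda$ is regular, then $\dim V_x\ge\kappa+1$ by Lemma \ref{L:rank}, and $B(x,\cdot)$ maps $V_x$ into a line. This gives \eqref{kernel}. Otherwise take regular $\lambda_j\to\lambda$ and, for each $j$, an orthonormal family of $\kappa$ vectors in $E(\lambda_j)\cap\ker B(x,\cdot)$. A subsequence of these families converges to one in $E(\lambda)\cap\ker B(x,\cdot)$.

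Given $x$, put $\lambda=-\nabla\phi(q(x))$ and $S=I-Q(\lambda)$. Convexity gives $\phi(q(z))\ge\phi(q(x))-\lambda^\top(q(z)-q(x))$. Adding $\|z-w\|^2$ and expanding around $x$, we obtain
\begin{equation}\label{minorant}
F(z)\ge F(x)+\nabla F(x)^\top(z-x)+(z-x)^\top S(z-x).
\end{equation}
The least eigenvalue of $S$ is $1-\theta(\lambda)$, and
\[
v^\top\nabla^2F(x)v=2v^\top Sv+4B(x,v)^\top\nabla^2\phi(q(x))B(x,v).
\]
If $\theta(\lambda)\ge1$, then by \eqref{kernel} this form equals $2(1-\theta(\lambda))\|v\|^2$ on a subspace of dimension at least $\kappa$.

In (a) it follows that $S\succeq-\frac\varepsilon2I$, and \eqref{minorant} applies. In (b), inequality \eqref{minorant} forces $\theta(\lambda)>1$, so the Hessian is negative definite on that subspace. In (c) the Hessian is positive definite, so $\theta(\lambda)<1$ and $S\succ0$. Uniqueness then follows from \eqref{minorant}.
\end{proof}

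The hypothesis on $\kappa$ does not involve $\phi$ or $w$. We can therefore reach general losses by approximation, without Lagrange multipliers.

\begin{lemma}\label{L:nonsmooth}
If $\kappa\ge1$, then for every loss $\phi$ and every $w$, each local minimizer of \eqref{P1} is global.
\end{lemma}

\begin{proof}
Write $\phi=\sup_{i\ge1}\ell_i$ with affine functions $\ell_i$, and set
\[
\phi_j=\frac1j\log\Bigl(\frac1j\sum_{i\le j}e^{j\ell_i}\Bigr).
\]
Each $\phi_j$ is smooth and convex, and $\max_{i\le j}\ell_i-(\log j)/j\le\phi_j\le\phi$. Consequently
\begin{equation}\label{liminf}
s_j\to s\quad\Longrightarrow\quad\liminf_j\phi_j(s_j)\ge\phi(s),
\end{equation}
and the same holds along subsequences.

Let $\bar x$ minimize $F$ on a closed ball $U$ centered at $\bar x$, with $F(\bar x)<\infty$. Fix $\eta>0$ and let $x_j$ minimize
\[
F_j(x)=\phi_j(q(x))+\|x-w\|^2+\eta\|x-\bar x\|^2
\]
over $U$. Then $F_j(x_j)\le F_j(\bar x)\le F(\bar x)$. By \eqref{liminf}, every cluster point $\hat x$ of $(x_j)$ satisfies $F(\hat x)+\eta\|\hat x-\bar x\|^2\le F(\bar x)$, so $\hat x=\bar x$. Thus $x_j\to\bar x$, and for large $j$ the point $x_j$ is an unconstrained local minimizer of $F_j$.

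Up to an additive constant, $F_j/(1+\eta)$ is the objective of \eqref{P1} with loss $\phi_j/(1+\eta)$ and center $(w+\eta\bar x)/(1+\eta)$. By Lemma \ref{L:smooth}, $x_j$ minimizes $F_j$ globally. Hence, for every $z$,
\[
F(\bar x)\le\liminf_jF_j(x_j)\le F(z)+\eta\|z-\bar x\|^2 .
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

We turn to the converse. The matrices $Q_t$ and the weights are given, and only the data $b$ and $w$ may be chosen.

\begin{lemma}\label{L:construct}
Let $\lambda$ be regular and $j=m(\lambda)-k(\lambda)$. For every $c$ if $j\ge0$, and for almost every $c$ if $j<0$, there is a nonempty open set of data $(b,w)$ for which \eqref{P2} has a nondegenerate critical point of index $\max(j,0)$ that is not a global minimizer. If all entries of $\lambda$ are positive, we can take $b>0$.
\end{lemma}

\begin{proof}
Scale $\lambda$ so that $\theta(\lambda)=1$. Then $S=I-Q(\lambda)$ is positive semidefinite with kernel $E$. Let $x_0$ be as in Lemma \ref{L:rank}.

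\emph{Step 1: an auxiliary quadratic form.} For $v\in E$ decompose
\[
B(x_0,v)=(v_0^\top v)\,\alpha+Gv ,
\]
where $v_0\in E$, the map $G$ is linear, and $Gv$ is orthogonal to $\alpha$ in the inner product of $\|\cdot\|_c$. Define a symmetric operator $C$ on $E$ by
\[
v^\top Cv=\|Gv\|_c^2=\min_{s\in\R}\|B(x_0,v)-s\alpha\|_c^2 .
\]
Let $\nu$ be its least eigenvalue and $Z$ the corresponding eigenspace. We claim that, for the weights in the statement,
\begin{equation}\label{dimZ}
\dim Z=\max(j,0)+1 .
\end{equation}
We have $C\succeq0$ and $\ker C=V_{x_0}$. If $j\ge0$, then \eqref{dimZ} follows from Lemma \ref{L:rank} for every $c$.

If $j<0$, then $V_{x_0}=\{0\}$. The linear forms $\ell_t(v,s)=B(x_0,v)_t-s\alpha_t$ therefore have no common zero on $E\times\R$ other than the origin. The quadratic form
\begin{equation}\label{form}
\sum_tc_t\,\ell_t(v,s)^2-\nu\|v\|^2
\end{equation}
is strictly convex in $s$, with minimum $v^\top(C-\nu I)v$ over $s$. So it is positive semidefinite and its kernel has dimension $\dim Z$.

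Suppose $\dim Z\ge2$, and choose $t$ such that $\ell_t$ does not vanish identically on that kernel. Increase $c_t$ by any positive amount, keeping $\nu$ fixed. The form \eqref{form} stays positive semidefinite, and its kernel loses exactly one dimension. As the kernel is still nonzero, $\nu$ is the least eigenvalue of the new $C$, with multiplicity reduced by one. Repeating this with arbitrarily small increments shows that the weights with $\dim Z=1$ are dense. Their complement is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic set with empty interior has measure zero \cite[Chapter 2]{BCR}, so \eqref{dimZ} holds for almost every $c$.

\emph{Step 2: a double well on $x_0+E$.} Put
\[
a=\|\alpha\|_c^2>0,\qquad \sigma=1+2\nu/a,\qquad d=q(x_0)+(\sigma-\|v_0\|^2)\alpha-2Gv_0 .
\]
For $v\in E$, Lemma \ref{L:regular}(a) gives $q(x_0+v)=q(x_0)+2B(x_0,v)+\|v\|^2\alpha$. In the variable $z=v+v_0$ this reads
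\[
q(x_0+v)-d=(\|z\|^2-\sigma)\alpha+2Gz .
\]
For $g\in E$ let $h(x)=\|q(x)-d\|_c^2-g^\top x$. Then
\[
h(x_0+v)=a(\|z\|^2-1)^2+4z^\top(C-\nu I)z-g^\top z+\text{const}.
\]
Take a unit vector $e\in Z$, a number $\tau\in(0,1)$, and $g=4a\tau(\tau^2-1)e$. Then $z=\tau e$ is a critical point of this function on $E$, with Hessian
\[
4a(\tau^2-1)I+8a\tau^2ee^\top+8(C-\nu I).
\]
Fix $\tau$ close to $1$. The Hessian is then positive along $e$, negative definite on $Z\cap e^\perp$, and positive definite on $E\cap Z^\perp$, and these three subspaces are invariant. So the critical point is nondegenerate, of index $\dim Z-1=\max(j,0)$. The value at $z=-\tau e$ is smaller by $8a\tau^2(1-\tau^2)>0$.

\emph{Step 3: extension to $\R^N$.} For $\epsilon>0$ let
\[
\Psi_\epsilon(x)=\epsilon^{-2}(x-x_0)^\top S(x-x_0)+h(x).
\]
In the coordinates $x=x_0+v+\epsilon u$, with $v\in E$ and $u\in E^\perp$, this equals $u^\top Su+h(x_0+v+\epsilon u)$, a polynomial in $(u,v,\epsilon)$. The matrix $S$ is positive definite on $E^\perp$. So at $\epsilon=0$, Step 2 gives a nondegenerate critical point of index $\max(j,0)$ in $(u,v)$, and another point of smaller value. Both persist for small $\epsilon>0$, by the implicit function theorem and continuity.

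\emph{Step 4: rescaling.} Since $q$ is homogeneous,
\[
\epsilon^4\Psi_\epsilon(x/\epsilon)=(x-\epsilon x_0)^\top S(x-\epsilon x_0)+\|q(x)-\epsilon^2d\|_c^2-\epsilon^3g^\top x .
\]
Substitute $x^\top Sx=\|x\|^2-\lambda^\top q(x)$ and complete the squares. Up to a constant, the result is the objective of \eqref{P2} with
\begin{equation}\label{data}
b_t=\epsilon^2d_t+\frac{\lambda_t}{2c_t},\qquad w=\epsilon Sx_0+\frac{\epsilon^3}{2}g .
\end{equation}
If $\lambda>0$, then $b>0$ for small $\epsilon$. Nondegeneracy and the strict inequality between the two values make the conclusion stable under small changes of $(b,w)$.
\end{proof}

The same completion of squares shows that, for $S=I-Q(\lambda)$ and any $\bar x$ and $d$,
\begin{equation}\label{model}
(x-\bar x)^\top S(x-\bar x)+\|q(x)-d\|_c^2
\end{equation}
differs by a constant from the objective of \eqref{P2} with $b_t=d_t+\lambda_t/(2c_t)$ and $w=S\bar x$. In the borderline case this yields positive data whatever the signs of $\lambda$.

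\begin{lemma}\label{L:positive}
Suppose that $\kappa=0$ and that every $Q_t$ is nonzero and positive semidefinite. For every $c$ there are $b>0$ and $w$ such that \eqref{P2} has a nondegenerate spurious minimizer.
\end{lemma}

\begin{proof}
Take a regular $\lambda$ with $m(\lambda)=k(\lambda)$ and $\theta(\lambda)=1$, and put $S=I-Q(\lambda)$. By Lemma \ref{L:rank}, $V_{x_0}=\R e$ for a unit vector $e$ with $B(x_0,e)=0$. For $v\in E$ we have $B(x_0+e,v)=B(x_0,v)+(e^\top v)\alpha$. If this vanishes, then $v\in\R e$, hence $e^\top v=0$ and $v=0$. So $B(x_0+e,\cdot)$ is injective on $E$. Choose $x_1$ near $x_0+e$ such that $B(x_1,\cdot)$ is injective on $E$ and $q(x_1)>0$.

By Lemma \ref{L:rank} there is a unit vector $v\in E$ with $B(x_1,v)=\beta\alpha$, and injectivity gives $\beta\ne0$. The point $x_2=x_1-2\beta v$ satisfies $q(x_2)=q(x_1)$. Multiplying both points by a large constant, we may assume that $b_t=q_t(x_1)+\lambda_t/(2c_t)>0$ for all $t$.

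With $\bar x=x_1$ and $d=q(x_1)$, the nonnegative function \eqref{model} vanishes at $x_1$ and $x_2$. Its Hessian form at $x_1$ is $2u^\top Su+8\|B(x_1,u)\|_c^2$, which is positive definite. Now add $-\epsilon(x_2-x_1)^\top(x-x_1)$, which amounts to changing $w$. For small $\epsilon>0$ there is a nondegenerate local minimizer within $O(\epsilon)$ of $x_1$, of value $O(\epsilon^2)$. The value at $x_2$ is $-\epsilon\|x_2-x_1\|^2$, which is smaller.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For any block $Q_1,\dots,Q_T$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\kappa\ge1$.
\item[(ii)] For every loss $\phi$ and every $w$, every local minimizer of \eqref{P1} is global.
\item[(iii)] The set of weights $c$ for which \eqref{P2} has no spurious minimizer, for any $b$ and $w$, has positive Lebesgue measure.
\end{enumerate}
If $\kappa=0$, the set in (iii) is empty. Moreover, over all $C^2$ losses and all $w$, the least index of a critical point of \eqref{P1} that is not a global minimizer is exactly $\max(\kappa,0)$.
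\end{theorem}

\begin{proof}
Lemma \ref{L:nonsmooth} shows that (i) implies (ii), and (ii) plainly implies (iii). Apply Lemma \ref{L:construct} at a regular point attaining $\kappa$, which exists by Lemma \ref{L:regular}. If $\kappa\le0$, it gives a non-global nondegenerate critical point of index zero, that is, a strict spurious minimizer. It does so for almost every $c$, and for every $c$ if $\kappa=0$. Hence (iii) implies (i). For any $\kappa$, the same lemma shows that the index $\max(\kappa,0)$ occurs, and Lemma \ref{L:smooth}(b) excludes smaller ones.
\end{proof}

The first corollary gives uniqueness, and a stopping rule for second-order methods whose constants do not depend on the block, the loss or the dimension.

\begin{corollary}
Let $\kappa\ge1$, and let $\phi\ge0$ be a loss that is finite at some point of $q(\R^N)$.
\begin{enumerate}
\item[(a)] For almost every $w$, problem \eqref{P1} has exactly one local minimizer.
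\item[(b)] If $\phi$ is $C^2$, $\|\nabla F(x)\|\le\varepsilon_1$ and $\nabla^2F(x)\succeq-\varepsilon_2I$ with $\varepsilon_2\ge0$, then
\[
F(x)-\min F\le2\varepsilon_1\sqrt{F(x)}+2\varepsilon_2F(x).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
A global minimizer $x^*$ exists because $F$ is lower semicontinuous and coercive. The function
\[
w\mapsto\|w\|^2-\min F=\sup_x\bigl(2w^\top x-\|x\|^2-\phi(q(x))\bigr)
\]
is finite and convex, hence differentiable almost everywhere. Every global minimizer gives a subgradient $2x^*$, so (a) follows from Theorem \ref{main}. For (b), note that $\|x-x^*\|\le\|x-w\|+\|x^*-w\|\le2\sqrt{F(x)}$, and apply Lemma \ref{L:smooth}(a) with $z=x^*$.
\end{proof}

The margin also has a topological meaning. A nonempty space is \emph{$n$-connected} if every continuous map into it from a sphere of dimension $0,\dots,n$ is homotopic to a constant.

\begin{corollary}
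Let $\kappa\ge1$. If the loss $\phi$ is finite and nonnegative, every nonempty sublevel set $\{F<\gamma\}$ is $(\kappa-1)$-connected. For every $c$, some instance of \eqref{P2} has a nonempty sublevel set that is not $\kappa$-connected.
\end{corollary}

\begin{proof}
Let $\Gamma\subset\{F<\gamma\}$ be the image of a sphere of dimension less than $\kappa$, and choose $\delta>0$ with $F\le\gamma-4\delta$ on $\Gamma$. Convolving $\phi$ with a narrow even mollifier gives a smooth convex $\tilde\phi$ with $\tilde\phi\le\phi+\delta$ on $q(\Gamma)$. Jensen's inequality gives $\tilde\phi\ge\phi$ everywhere.

By Sard's theorem, for almost every $\tilde w$ all critical points of $\tilde F(x)=\tilde\phi(q(x))+\|x-\tilde w\|^2$ are nondegenerate. Choose such a $\tilde w$ with $\|\tilde w-w\|\le1$, so close to $w$ that $\|x-\tilde w\|^2$ and $\|x-w\|^2$ differ by at most $\delta$ whenever $\|x-w\|\le\sqrt\gamma+1$. For a regular value $\gamma'\in(\gamma-2\delta,\gamma-\delta)$ of $\tilde F$,
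\[
\Gamma\subseteq\{\tilde F\le\gamma'\}\subseteq\{F<\gamma\}.
\]
The middle set is compact. By Morse theory \cite[\S3]{Milnor}, it is homotopy equivalent to a cell complex with one $i$-cell for each critical point of index $i$ that it contains. By Lemma \ref{L:smooth}(b) and (c), there is one $0$-cell and all other cells have dimension at least $\kappa$. Such a complex is $(\kappa-1)$-connected, so the sphere can be contracted.

For the second claim take a regular $\lambda$ attaining $\kappa$, with $\theta(\lambda)=1$. Consider \eqref{model} with $\bar x=x_0$ and $d=q(x_0)+\alpha$. It vanishes exactly at the points $x_0+v$ with $v\in E$ and $2B(x_0,v)=(1-\|v\|^2)\alpha$. By Lemma \ref{L:rank}, these $v$ form the unit sphere of $V_{x_0}$, a sphere of dimension $\kappa$. Let $\Pi$ be the orthogonal projector onto $V_{x_0}$. By coercivity, $\Pi x\ne0$ on the sublevel set of \eqref{model} at a small positive level. The map $x\mapsto x_0+\Pi x/\|\Pi x\|$ retracts that set onto the sphere, so the set is not $\kappa$-connected.
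\end{proof}

\section{Evaluating the Criterion}\label{sec:eval}

By Lemma \ref{L:regular}, $\kappa$ is the minimum of $m-1-\rank\nabla^2\theta$ over the regular points. It therefore depends only on the polynomial $\det(sI-Q(\lambda))$. When this polynomial has a single irreducible factor, one eigenvalue computation at a random $\lambda$ determines $\kappa$.

\begin{proposition}
If $\det(sI-Q(\lambda))$ is a power of an irreducible polynomial $\pi\in\R[s,\lambda]$, then $\kappa=m(\lambda)-k(\lambda)$ for almost every $\lambda\in\Omega$.
\end{proposition}

\begin{proof}
Let $g\in\R[s,\lambda]$. If $\pi$ divides $g$, then $g(\theta(\lambda),\lambda)\equiv0$. Otherwise the resultant of $\pi$ and $g$ with respect to $s$ is a nonzero polynomial, so $g(\theta(\lambda),\lambda)\ne0$ almost everywhere. Taking $g=\partial_s\pi$ shows that, on an open set of full measure, $\theta(\lambda)$ is a simple root of $\pi$ and $m$ equals the exponent of $\pi$. On that set, implicit differentiation expresses $(\partial_s\pi)^3\nabla^2\theta$ as a matrix of polynomials in $(\theta(\lambda),\lambda)$. The same alternative, applied to its minors, shows that $\rank\nabla^2\theta$ is constant almost everywhere. Hence so is $m-k$. Near a regular point attaining $\kappa$, the value of $m$ is constant and the rank cannot drop. So $m-k=\kappa$ on an open set, and the constant is $\kappa$.
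\end{proof}

We return to \eqref{block}, with nonzero $A_t$, and write $H(\lambda)=\sum_t\lambda_tH_t$. The next result gives the exact admissible block size for generic measurements, including for the unweighted squared loss of \cite{RMB}.

\begin{theorem}\label{generic}
Fix positive integers $M,p,T,K_1,\dots,K_T$. Every block satisfies
\[
\kappa\ge2p-\min(T,\,2M-1),
\]
with equality for almost every $(A_1,\dots,A_T)$. Consequently:
\begin{enumerate}
\item[(a)] If $T\le2p-1$ or $M\le p$, then \eqref{block} has no spurious minimizer, for any block, loss and $W$.
\item[(b)] Otherwise, for almost every block there are $b>0$ and $W$ such that
\[
\sum_t\left(\|A_tY\|_F^2-b_t\right)^2+\|Y-W\|_F^2
\]
has a nondegenerate spurious minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=\min(T,2M-1)$. The space $E(\lambda)$ consists of the matrices whose columns lie in the top eigenspace of $H(\lambda)$, so $m(\lambda)\ge2p$. Let $e$ be a top eigenvector of $H(\lambda)$. Testing the matrix $[e\ 0\ \cdots\ 0]$ gives
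\begin{equation}\label{kbound}
k(\lambda)\le\dim_\R\operatorname{span}_\R\{H_1e,\dots,H_Te\}\le n,
\end{equation}
because every $H_te$ lies in the real hyperplane $\{u:\operatorname{Im}(e^Hu)=0\}$. This proves the lower bound on $\kappa$, and (a) follows from Theorem \ref{main}. If the top eigenvalue of $H(\lambda)$ is simple and positive, then $\lambda$ is regular and $m(\lambda)=2p$. In that case the first inequality in \eqref{kbound} is an equality by Lemma \ref{L:regular}(b).

Stack the $A_t$ into one matrix $A$, so that $H(\mathbf 1)=A^HA$. Let $\mathcal U$ be the set of $A$ for which $A^HA$ has a simple positive top eigenvalue. It is open and has full measure. It is also connected: shrinking the other singular values joins any of its points to the connected set of complex matrices of rank one. On $\mathcal U$ the top spectral projector $ee^H$ is real analytic in $A$, and so is the Gram matrix $[\operatorname{Re}(e^HH_sH_te)]_{s,t}$. If this matrix has rank $n$ at one point, it therefore has rank $n$ almost everywhere.

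To find such a point, choose $u_1,\dots,u_T\in\C^{M-1}$ with sum zero and real span of dimension $n-1=\min(T-1,2M-2)$. Let $A_t$ have the single nonzero row $a_t^H$, where $a_t=(1,\epsilon u_t)$. Then
\[
A^HA=\operatorname{diag}\Bigl(T,\ \epsilon^2\sum_tu_tu_t^H\Bigr).
\]
For small $\epsilon>0$ its top eigenvalue is simple, with eigenvector $e=(1,0,\dots,0)$. The vectors $H_te=a_t$ span a real space of dimension $n$. Hence $m(\mathbf 1)-k(\mathbf 1)=2p-n$ for almost every $A$, which proves the generic equality.

In case (b) we have $2p-n\le0$. Lemma \ref{L:construct} with $\lambda=\mathbf 1$ gives a nondegenerate spurious minimizer with $b>0$, for almost every $A$ and almost every $c$. The weighted problem is the unweighted one with matrices $c_t^{1/4}A_t$ and data $c_t^{1/2}b_t$. The exceptional set of pairs $(A,c)$ is semialgebraic, hence measurable, so by Fubini's theorem some fixed $c$ works for almost every $A$. The invertible linear map $(A_t)\mapsto(c_t^{1/4}A_t)$ preserves null sets, and (b) follows.
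\end{proof}

Thus two modes allow any three measurements in a block, while one mode in $\C^M$, $M\ge2$, does not allow a generic pair. Structured blocks can be much larger, and the criterion identifies them.

\begin{corollary}\label{structured}
Let $p=1$.
\begin{enumerate}
\item[(a)] If the $H_t$ commute, then $\kappa\ge1$, for any $T$.
\item[(b)] If $\kappa\ge1$, then whenever the largest eigenvalue of $H(\lambda)$ is simple and positive, its eigenvector is a common eigenvector of all the $H_t$. For $T\le3$ this condition is also sufficient.
\item[(c)] For $T=2$ the condition in (b) holds if and only if the unweighted squared loss has no spurious minimizer for any $b>0$ and $w$.
\item[(d)] For classical measurements $A_t=a_t^H$, we have $\kappa\ge1$ if and only if any two of the $a_t$ are parallel or orthogonal.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\lambda\in\Omega$ and a top eigenvector $e$, the real span of the $H_te$ contains $e$. It has dimension one exactly when $e$ is a common eigenvector.

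(a) Every $E(\lambda)$ contains a common eigenvector, so $k=1$, while $m\ge2$.

(b) At a simple top eigenvalue $m=2$, so $m-k\ge1$ if and only if $k=1$. At a multiple one $m\ge4$, which exceeds $k$ when $T\le3$.

(c) For $T=2$ we always have $\kappa\ge0$. Apply Theorem \ref{main} if $\kappa\ge1$ and Lemma \ref{L:positive} if $\kappa=0$.

(d) The stated condition means that the $H_t$ commute, so it is sufficient by (a). Suppose $a_1$ and $a_2$ are neither parallel nor orthogonal. Their Gram matrix is not diagonal, so $H_1+H_2$ has a simple top eigenvalue, with eigenvector in $\operatorname{span}_\C\{a_1,a_2\}$. If this were a common eigenvector, $H_1$ and $H_2$ would be simultaneously diagonal on that plane and would commute. They do not, so (b) gives $\kappa\le0$.
\end{proof}

A positive margin need not come from commutativity or from several modes.

\begin{example}
Let $p=1$ and $H_t=(I+\Gamma_t)/2$, where $\Gamma_1,\dots,\Gamma_T$, $T\ge2$, are anticommuting Hermitian unitary matrices on $\C^M$. The matrix $\sum_t\lambda_t\Gamma_t$ has trace zero and square $\|\lambda\|^2I$. Hence $\theta(\lambda)=(\mathbf 1^\top\lambda+\|\lambda\|)/2$ and $m=M$. Lemma \ref{L:regular}(c) gives $k=T$, so $\kappa=M-T$. The seven Clifford generators on $\C^8$ thus give seven orthogonal projections with no common nontrivial invariant subspace, whose joint prox problem has no spurious minimizer for any loss.
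\end{example}

The null set of weights allowed by Theorem \ref{main} when $\kappa<0$ can be nonempty.

\begin{example}\label{exceptional}
Let $p=1$, and let $a_1,\dots,a_6\in\C^2$ be the vectors of orthonormal eigenbases of the three Pauli matrices. The $H_t=a_ta_t^H$ span all Hermitian matrices, so $\kappa=2-3=-1$. However, $\sum_t|a_t^Hy|^4=2\|y\|^4$. With unit weights the objective is therefore
\[
2\|y\|^4+y^HRy-2\operatorname{Re}(w^Hy)+\text{const},\qquad R=I-2H(b).
\]
Choose $\beta$ with $D=R+\beta I\succ0$. In the variable $z=D^{1/2}y$ this is, up to a constant, a prox problem with the single measurement $z^HD^{-1}z$ and the loss $2s^2-\beta s$. By Theorem \ref{generic}(a) it has no spurious minimizer.
\end{example}

\section{Measurements with a Reference Beam}\label{sec:ref}

A known reference wave gives intensities $\|A_ty+r_t\|^2$. After absorbing constants into the loss, these have the form
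\[
q_t(x)=x^\top Q_tx+2f_t^\top x .
\]
Write $f(\mu)=\sum_t\mu_tf_t$. The objects in Lemma \ref{L:regular} depend only on the $Q_t$ and keep their meaning. For regular $\lambda$ define
\[
E_0(\lambda)=\{v\in E(\lambda):f(\mu)^\top v=0\text{ for all }\mu\in\mathcal K\},\qquad
\kappa_f=\min_{\lambda\text{ regular}}\bigl(\dim E_0(\lambda)-k(\lambda)\bigr).
\]

\begin{theorem}\label{affine}
For these measurements, every local minimizer of \eqref{P1} is global, for every loss and every $w$, if and only if $\kappa_f\ge1$.
\end{theorem}

\begin{proof}
Redefine $B(x,v)_t=(Q_tx+f_t)^\top v$, so that $2B(x,\cdot)$ is still the derivative of $q$, and define $V_x$ as before. For $\mu\in\mathcal K$ and $v\in E$ we have $\mu^\top B(x,v)=f(\mu)^\top v$. Hence $V_x$ is the right kernel of the form $\mu^\top B(x,v)$ on $L\times E_0$. Replacing $x$ by $x+sz$ adds $s\,z^\top Q(\mu)v$ to this form. The bordering argument of Lemma \ref{L:rank} therefore gives
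\begin{equation}\label{affinerank}
\min_x\dim V_x=\max(\dim E_0-k+1,\,0).
\end{equation}

If $\kappa_f\ge1$, then \eqref{affinerank} yields \eqref{kernel} with $\kappa_f$ in place of $\kappa$, by the same limiting argument. The rest of the proofs of Lemmas \ref{L:smooth} and \ref{L:nonsmooth} uses only that $q$ is quadratic, with derivative $2B(x,\cdot)$ and Hessians $2Q_t$. They apply unchanged.

If $\kappa_f\le0$, take a regular $\lambda$ attaining it and $x_0$ attaining \eqref{affinerank}. Steps 1--3 of Lemma \ref{L:construct}, with $j=\kappa_f$, use only the dimension of $V_{x_0}$ and the identity $q(x_0+v)=q(x_0)+2B(x_0,v)+\|v\|^2\alpha$ on $E$, which still holds. For suitable $c$ and $\epsilon$ they give a spurious minimizer of $\Psi_\epsilon$. Since $x^\top Sx=\|x\|^2-\lambda^\top q(x)+2f(\lambda)^\top x$, the function $\epsilon^2\Psi_\epsilon$ is, up to a constant, an objective of the form \eqref{P2} with weights $\epsilon^2c$.
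\end{proof}

Because $\dim\mathcal K=T-k$, we have $\kappa_f\ge\min_\Omega m-T$. Any $2p-1$ measurements can therefore share a block, whatever the reference waves.

Theorem \ref{affine} also contains the result of \cite{WSX} on minimizing one complex quadratic $g_0$ subject to $g_1\le0$ or $g_1=0$, whenever $g_0+\mu g_1$ is strictly convex for some real $\mu$. A complex linear change of variables turns $g_0+\mu g_1$ into a squared distance plus a constant, and the loss is $-\mu s$ plus the indicator of the constraint. The other jointly definite pairs allowed in \cite{WSX} are not treated here.

\section{Conclusions}\label{sec:concl}

The global optimality theorem of \cite{RMB} extends to a block of measurements, for all convex losses at once, precisely when the margin $\kappa$ is positive. In that case approximate second-order points are approximately optimal, and $\kappa$ determines the least index of a non-global critical point and the connectivity of the sublevel sets. For generic measurements of $p<M$ modes, the largest admissible block has exactly $2p-1$ measurements.

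Two questions about the converse remain open when $\kappa<0$. We have not classified the exceptional weights, which exist by Example \ref{exceptional}. Also, the data \eqref{data} may have negative entries when no positive $\lambda$ witnesses the failure, although generic blocks always have such a witness. Finally, our results concern the prox subproblem, and we make no claim about convergence of the outer splitting iteration.

\begin{thebibliography}{99}

\bibitem{Beck} A. Beck, \emph{Quadratic matrix programming}, SIAM J. Optim., 17 (2007), pp. 1224--1238.

\bibitem{BE} A. Beck and Y. C. Eldar, \emph{Strong duality in nonconvex quadratic optimization with two quadratic constraints}, SIAM J. Optim., 17 (2006), pp. 844--860.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BVB} N. Boumal, V. Voroninski, and A. S. Bandeira, \emph{Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs}, Comm. Pure Appl. Math., 73 (2020), pp. 581--608.

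\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, \emph{Distributed optimization and statistical learning via the alternating direction method of multipliers}, Found. Trends Mach. Learn., 3 (2011), pp. 1--122.

\bibitem{BM} S. Burer and R. D. C. Monteiro, \emph{Local minima and convergence in low-rank semidefinite programming}, Math. Program., 103 (2005), pp. 427--444.

\bibitem{Flanders} H. Flanders, \emph{On spaces of linear transformations with bounded rank}, J. London Math. Soc., 37 (1962), pp. 10--16.

\bibitem{GJK} E. Gutkin, E. A. Jonckheere, and M. Karow, \emph{Convexity of the joint numerical range: topological and differential geometric viewpoints}, Linear Algebra Appl., 376 (2004), pp. 143--171.

\bibitem{HSY} Y. Hsia, R.-L. Sheu, and Y.-X. Yuan, \emph{Theory and application of $p$-regularized subproblems for $p>2$}, Optim. Methods Softw., 32 (2017), pp. 1059--1077.

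\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{LKB} E. Levin, J. Kileel, and N. Boumal, \emph{The effect of smooth parametrizations on nonconvex optimization landscapes}, arXiv:2207.03512, 2022.

\bibitem{Martinez} J. M. Mart\'inez, \emph{Local minimizers of quadratic functions on Euclidean balls and spheres}, SIAM J. Optim., 4 (1994), pp. 159--176.

\bibitem{Milnor} J. Milnor, \emph{Morse Theory}, Princeton University Press, 1963.

\bibitem{RMB} B. Roig-Solvas, L. Makowski, and D. H. Brooks, \emph{A proximal operator for multispectral phase retrieval problems}, arXiv:1808.05194, 2018.

\bibitem{SXL} M. Song, Y. Xia, and H. Liu, \emph{Local optimality conditions for a class of hidden convex optimization}, arXiv:2109.03110, 2021.

\bibitem{Soulez} F. Soulez, \'E. Thi\'ebaut, A. Schutz, A. Ferrari, F. Courbin, and M. Unser, \emph{Proximity operators for phase retrieval}, Appl. Opt., 55 (2016), pp. 7412--7421.

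\bibitem{TM} P. Thibault and A. Menzel, \emph{Reconstructing state mixtures from diffraction measurements}, Nature, 494 (2013), pp. 68--71.

\bibitem{WKK} A. L. Wang and F. K{\i}l{\i}n\c{c}-Karzan, \emph{On semidefinite descriptions for convex hulls of quadratic programs}, arXiv:2403.04752, 2024.

\bibitem{WSX} J. Wang, M. Song, and Y. Xia, \emph{On local minimizers of generalized trust-region subproblem}, arXiv:2108.13729, 2021.

\bibitem{XSFX} Y. Xia, R.-L. Sheu, S.-C. Fang, and W. Xing, \emph{Double well potential function and its optimization in the $n$-dimensional real space, Part II}, arXiv:1404.1963, 2014.

\end{thebibliography}
\end{document}
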